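\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A White Noise Equivalent for Support Inference\\ from Few Gaussian Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ samples of dimension $d$ with supports of size $k$, each observed through its own $m$ Gaussian linear measurements with noise variance $\sigma^2$. For $m\ll k$, the number of samples needed to recover a common support is known to be quadratic in $k/m$. We show that this quadratic law belongs to the measurement channel itself, and we find its exact constant. When $\log n\ll m\ll k$, the measurements of a sample are worth one observation of the indicator vector of its support in white Gaussian noise of variance $(2+o(1))(k/m+\sigma^2)^2$. The equivalence is in terms of minimum mean squared error. It holds in every dimension, for every joint distribution of the $n$ supports, and for every bounded function of them. We prove it for Gaussian amplitudes at every noise level, including zero, and for $\pm1$ amplitudes at bounded signal to noise ratio. Sharp thresholds therefore transfer from the white noise model with their constants. The condition $m=o(k)$ cannot be relaxed: for noiseless Gaussian inputs with $m/k\to\alpha\in(0,1)$, the equivalent noise variance differs between problems by a factor of at least $1/(1-\alpha)$.
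\end{abstract}

\section{Introduction}
In single sample support recovery, one observes $Y=\Phi x+W\in\mathbb{R}^m$ and looks for the $k$ nonzero coordinates of $x\in\mathbb{R}^d$. For a Gaussian matrix $\Phi$, the number of measurements this requires is well understood \cite{Wainwright}. Having many samples, each measured by a fresh matrix, changes what is possible. Baron et al.~\cite{Baron} observed that a common support can then be found from one measurement per sample. Reeves and Gastpar \cite{RG} quantified the gain from a fixed number of samples at linear sparsity.

Ramesh, Murthy and Tyagi determined the price of working in the measurement-constrained regime $m<k$. For subgaussian inputs and $(\log k)^2\le m<k/2$, the sample complexity is of order $(k/m)^2\log (k(d-k))$ \cite{RMT1}. In \cite{RMT2} they extended the upper bound to deterministic inputs, and described the change from linear to quadratic dependence on $k/m$ as a phase transition. For samples drawn from $\ell$ unknown disjoint supports, they gave an estimator that uses $\tilde O((k\ell/m)^4)$ samples \cite{RMT3}. These results hold up to constants or logarithms, and each concerns a single task. They leave open what the measurements of a sample are worth when the supports are structured, vary from sample to sample, or need to be learned only in part.

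In this work, we answer this question for all such tasks at once, for Gaussian amplitudes at any noise level and for $\pm1$ amplitudes at bounded signal to noise ratio (SNR). If $\log n\ll m\ll k$, then measuring a sample with support $\cS_i$ is as informative as observing
\begin{equation}\label{eq:informal}
\one_{\cS_i}+\sqrt2\,\Big(\frac km+\sigma^2\Big)G_i,\qquad G_i\sim\cN(0,I_d),
\end{equation}
up to a factor $1+o(1)$ in the noise level. Neither the matrices nor the amplitudes appear in \eqref{eq:informal}. We also show that, for noiseless Gaussian inputs, no single noise level serves all tasks when $m$ is a fixed fraction of $k$. The discrepancy between tasks diverges as $m/k$ approaches $1$.

The closest earlier idea is the decoupling principle, which replaces a random linear system by scalar Gaussian channels \cite{TH,GV,BM,RP}. It describes a few coordinates, or averages over coordinates, of one signal with independent entries, with an error that tends to zero. That precision is not enough here, because errors accumulate over a growing number of samples, each of which may say very little about the target. Our error is exponentially small in $m$, uniformly over the prior on the supports.

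We use an approximate version of the less noisy order \cite{KM}, in its $\chi^2$ form \cite{MP}. Polyanskiy and Wu \cite{PW} used the tensorization of this order to compare observation models. We also borrow the gradual exchange of measurements for Gaussian channels from the interpolation method \cite{BMa}, the comparison of mixtures through moment tensors from \cite{BNR}, and second moment calculations from \cite{Reeves,Banks}. The main new step is an inequality that compares one possibly noiseless measurement with a Gaussian observation of random strength. We combine it with two simulations that use a random number of rows to convert one model into another.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{\cL_p}=(\E\|Z\|^p)^{1/p}$. The letters $G$ and $g$ denote a standard Gaussian vector and scalar, independent of everything else, and $\chi_j$ is the square root of a chi-square variable with $j$ degrees of freedom. We set $\mmse(U|O)=\E\|U-\E[U|O]\|^2$. The positive constants $c,C$ may change from line to line. They depend only on the accuracy $\delta$ and on the SNR bound, when one is assumed.

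\textit{Organization.} Section~\ref{sec:main} gives the model and the results. Section~\ref{sec:analysis} proves the equivalence, and Section~\ref{sec:disc} lists open questions. The appendices contain standard facts and the remaining proofs.

\section{Problem formulation and main result}\label{sec:main}
We observe $\{Y_i,\Phi_i\}_{i=1}^n$, where $Y_i=\Phi_iX_i+W_i$ and $X_i\in\mathbb{R}^d$ has support $\cS_i\subset[d]$ of size $k$. The goal is to estimate a \emph{target} $U$, a random vector of any finite dimension with $\|U\|\le1$. The joint law of $(U,\cS_1,\dots,\cS_n)$ is arbitrary. This law, $k$ and $\sigma$ are known to the estimator.

\begin{assumption}\label{as:phi}
The entries of the $m\times d$ matrices $\Phi_i$ are $\cN(0,1/m)$, and those of $W_i$ are $\cN(0,\sigma^2)$. They are independent of each other, of the inputs and of the target.
\end{assumption}

\begin{assumption}\label{as:x}
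Given $(U,\cS_1,\dots,\cS_n)$, the amplitudes $X_{iu}$, $i\in[n]$, $u\in\cS_i$, are independent, and one of the following holds.
\begin{itemize}
\item[(G)] They are $\cN(0,1)$, and $\sigma\ge0$ is arbitrary.
\item[(R)] They are uniform on $\{-1,1\}$, and $k\le Bm\sigma^2$ for a fixed constant $B$.
\end{itemize}
\end{assumption}

Case (R) needs some noise, since one exact measurement almost surely determines a vector in $\{-1,0,1\}^d$.

\begin{definition}
The \emph{white noise model} with strength $s$ consists of the observations $Z_i=\sqrt s\,\one_{\cS_i}+G_i$, $i\in[n]$. The risks of the two models are
\[
\cR_{\rm meas}=\mmse\big(U\,|\,\{Y_i,\Phi_i\}_{i=1}^n\big),\qquad
\cR_{\rm wn}(s)=\mmse\big(U\,|\,\{Z_i\}_{i=1}^n\big).
\]
\end{definition}

Throughout, let
\[
\beta_*=\Big(\frac km+\sigma^2\Big)^{-1},\qquad s_*=\frac{\beta_*^2}{2}.
\]

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and, in case (R), on $B$, with the following property. Under Assumptions~\ref{as:phi} and~\ref{as:x}, if $m\le ck$, then for all $n,d$ and every joint law of $(U,\cS_1,\dots,\cS_n)$,
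\[
\cR_{\rm wn}\big((1+\delta)s_*\big)-Cne^{-cm}\ \le\ \cR_{\rm meas}\ \le\ \cR_{\rm wn}\big((1-\delta)s_*\big)+Cne^{-cm}.
\]
\end{theorem}

The theorem also controls error probabilities. To identify a label $V$ with finitely many values, let $U$ be the standard basis vector indexed by $V$. If $(p_v)$ is the posterior, the risk is $\cR=1-\E\sum_vp_v^2$ and the least error probability is $P_e=1-\E\max_vp_v$. Hence
\begin{equation}\label{eq:pe}
P_e\le\cR\le1-(1-P_e)^2,
\end{equation}
and both $P_e\to0$ and $P_e\to1$ transfer between the models.

Since the prior is arbitrary, the minimax theorem gives the same comparison for the worst-case risk of estimating a function of the supports, over any set of support configurations. In case (R) the signs may be worst-case too, because the estimator can multiply the columns of each $\Phi_i$ by random signs. This covers the deterministic inputs of \cite{RMT2} when the magnitudes are equal and the SNR is bounded.

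For Gaussian inputs, the proof also gives an equivalence that does not refer to any basis.

\begin{theorem}\label{thm:sub}
Let $U$ and $k$-dimensional subspaces $F_1,\dots,F_n$ of $\mathbb{R}^d$ have any joint law. Given these, let the $X_i$ be independent standard Gaussian vectors in $F_i$. Put $\cR_{\rm add}(\beta)=\mmse(U|\{\sqrt\beta X_i+G_i\}_{i=1}^n)$. For every $\delta\in(0,1)$ there are $c,C>0$ such that, under Assumption~\ref{as:phi}, for all $\sigma\ge0$ and $m\le ck$,
\[
\cR_{\rm add}\big((1+\delta)\beta_*\big)-Cne^{-cm}\ \le\ \cR_{\rm meas}\ \le\ \cR_{\rm add}\big((1-\delta)\beta_*\big)+Cne^{-cm}.
\]
\end{theorem}

The next result shows that $m=o(k)$ is the right range for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:nec}
Consider case (G) with $\sigma=0$, $k\to\infty$ and $m/k\to\alpha\in(0,1)$. Let
\[
s_+=\frac{\alpha}{1-\alpha}+\log(1-\alpha),\qquad s_-=(1-\alpha)s_+.
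\]
For every fixed $s>s_-$ there is a sequence of problems with $\cR_{\rm wn}(s)\to0$ and $\liminf\cR_{\rm meas}>0$. For every fixed $s<s_+$ there is a sequence with $\cR_{\rm meas}\to0$ and $\liminf\cR_{\rm wn}(s)>0$. In both sequences $n\le k$, and the task is to recover a common support from a known family.
\end{theorem}

We give two consequences of Theorem~\ref{thm:main}. The first says that the quadratic tradeoff holds, with an exact constant, for every structured model of a common support that has a sharp threshold in white noise. For a sequence of identification problems, call $t^*$ a \emph{sharp threshold} for a parameter $t$ if, for each fixed $\delta>0$, $P_e\to0$ when $t\ge(1+\delta)t^*$ and $\liminf P_e>0$ when $t\le(1-\delta)t^*$.

\begin{corollary}\label{cor:common}
Under Assumptions~\ref{as:phi} and~\ref{as:x}, let all samples share a support $\cS$, and let $(V,\cS)$ have any joint law. Suppose that identifying $V$ from $\sqrt t\,\one_\cS+G$ has a sharp threshold $t^*$, and put
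\[
n^*=2\Big(\frac km+\sigma^2\Big)^2t^*.
\]
If $n^*\to\infty$, $\log n^*=o(m)$ and $m=o(k)$, then $n^*$ is a sharp threshold for the number of samples needed to identify $V$ from the measurements.
\end{corollary}

This follows from Theorem~\ref{thm:main} and \eqref{eq:pe}, because $n^{-1/2}\sum_iZ_i=\sqrt{ns}\,\one_\cS+G$ is sufficient in the white noise model. As an example, let $V=\cS$ be uniform over all $k$-subsets, with $k,d-k\to\infty$. The best rule in white noise selects the $k$ largest coordinates, so $t^*=2(\sqrt{\log k}+\sqrt{\log(d-k)})^2$. This agrees with the order found in \cite{RMT1,RMT2}.

The second consequence concerns unlabeled supports, as in \cite{RMT3}. For two complementary supports and $m$ of order $\sqrt k$, nontrivial estimation becomes possible at exactly $n=32k^3/m^4$.

\begin{corollary}\label{cor:two}
Consider case (G) with $\sigma=0$, $d=2k\to\infty$, $m/\sqrt k\to\alpha$ and $n/k\to\lambda$, where $\alpha,\lambda\in(0,\infty)$. Let $v$ be uniform over the vectors in $\{-1,1\}^d$ with zero sum. Let each $\cS_i$ independently equal $\{u:v_u=1\}$ or its complement, with equal probability. Take $U=vv^\top/d$, with the Frobenius norm. Then $\cR_{\rm meas}\to1$ if $\lambda\alpha^4<32$, and $\limsup\cR_{\rm meas}<1$ if $\lambda\alpha^4>32$.
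\end{corollary}

Theorem~\ref{thm:nec} and Corollary~\ref{cor:two} are proved in Appendix~\ref{app:rest}.

\section{Analysis of the measurement channel}\label{sec:analysis}

\subsection{A reduction to one sample}
For channels $\mathsf K,\mathsf K'$ with the same input $\xi$, write $\mathsf K\preceq_\eta\mathsf K'$ if
\[
\mmse(U|\mathsf K(\xi))\ge\mmse(U|\mathsf K'(\xi))-\eta
\]
for every joint law of $(U,\xi)$ with $\|U\|\le1$. This relation has three properties.
\begin{itemize}
\item[(P1)] It is transitive, and the errors add.
\item[(P2)] If a randomized map turns the output of $\mathsf K'$ into that of $\mathsf K$ within total variation distance $\eta$, for every input, then $\mathsf K\preceq_{4\eta}\mathsf K'$. Indeed, the optimal estimator has loss at most $4$.
\item[(P3)] If $\mathsf K\preceq_\eta\mathsf K'$, then $\mathsf K^{\otimes n}\preceq_{n\eta}\mathsf K'^{\otimes n}$. To see this, exchange one factor at a time. At step $i$, apply the definition to the conditional law of $(U,\xi_i)$ given the other $n-1$ outputs.
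\end{itemize}
We write $\preceq$ when $\eta=Ce^{-cm}$. By (P3), it is enough to treat one sample. The input is its support $\cS$, or its subspace $F$, and the amplitudes are drawn inside the channel. With $\omega=X/\|X\|$, the channels we need are
\[
\mathsf M=(Y,\Phi),\qquad \mathsf A_\beta=\sqrt\beta X+G,\qquad \mathsf S_\gamma=\sqrt\gamma\,\omega+G,\qquad \mathsf I_s=\sqrt s\,\one_\cS+G.
\]
In the last three, the parameter can be lowered by adding noise. For Gaussian inputs, $\delta<1/3$ and $m\le ck$, we will prove
\begin{equation}\label{eq:chain}
\mathsf A_{(1-3\delta)\beta_*}\ \preceq\ \mathsf M\ \preceq\ \mathsf S_{(1+\delta)^2\beta_*k}\ \preceq\ \mathsf A_{(1+\delta)^4\beta_*}.
\end{equation}
The proof of \eqref{eq:chain} applies to arbitrary subspaces. Coordinates enter only at the end, when we compare $\mathsf A_\beta$ with $\mathsf I_s$.

Put $\nu=m\sigma^2$, so that $\beta_*=m/(k+\nu)$. Let $a_j$ be the $j$th row of $\sqrt m\,\Phi$, and set
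\begin{equation}\label{eq:norm}
\theta=\frac{X}{\sqrt{\|X\|^2+\nu}},\qquad y_j=\frac{(\sqrt m\,Y)_j}{\sqrt{\|X\|^2+\nu}}.
\end{equation}
Given $X$, the pairs $(a_j,y_j)$ are independent, with
\begin{equation}\label{eq:corr}
y_j\sim\cN(0,1),\qquad a_j\,|\,y_j\sim\cN(y_j\theta,\ I-\theta\theta^\top).
\end{equation}
For any $\theta$ in the unit ball, let $\mathsf C_N(\theta)$ denote $N$ independent pairs with the law \eqref{eq:corr}. We will use a normalized form of the proxy sample $\Phi^\top Y$ of \cite{RMT1,RMT2}, computed from the first $j$ rows:
\begin{equation}\label{eq:proxy}
\hat X_j=\frac{\sum_{l\le j}y_la_l}{(\sum_{l\le j}y_l^2)^{1/2}}\ \stackrel{\rm law}{=}\ \chi_j\,\theta+(I-\theta\theta^\top)^{1/2}G.
\end{equation}
Rescaling the $y_l$ does not change $\hat X_j$, so it can be computed without knowing $\|X\|$.

\subsection{Simulating additive noise from the measurements}
The noise in \eqref{eq:proxy} has too little variance in the unknown direction $\theta$. A random number of rows corrects this exactly. We use the Poisson representation of the noncentral chi-square law:
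\begin{equation}\label{eq:poi}
J\sim{\rm Poisson}(\gamma/2)\quad\Longrightarrow\quad\chi_{1+2J}\stackrel{\rm law}{=}|\sqrt\gamma+g|.
\end{equation}

\begin{lemma}\label{lem:sim}
For Gaussian or random sign amplitudes, $\delta\in(0,1/3)$ and $m\le k$, we have $\mathsf A_{(1-3\delta)\beta_*}\preceq\mathsf M$.
\end{lemma}
\begin{proof}
Given the input, $\theta$ and $-\theta$ have the same law. The absolute value in \eqref{eq:poi} can therefore be dropped when it is substituted into \eqref{eq:proxy}. Thus, if rows are unlimited, $\hat X_{1+2J}$ has the law of $\sqrt\gamma\,\theta+G$. If $\gamma\le(1-\delta)m$, more than $m$ rows are needed with probability at most $Ce^{-cm}$.

For signs, $\theta=X/\sqrt{k+\nu}$. Take $\gamma=(1-3\delta)m$ and apply (P2).

For Gaussian inputs, let $k_1=\nu+\delta(k+\nu)$, and draw independent $T_1\sim\chi^2_{k_1}$ and $T_2\sim\chi^2_{k+k_1}$. Add noise to $\sqrt m\,Y$ to raise its noise variance from $\nu$ to $T_1$. This is possible unless $T_1<\nu$, which has probability at most $e^{-\delta^2k/8}$. Now $\theta=X/\sqrt{\|X\|^2+T_1}$. Its direction is uniform in $F$ and independent of $\|\theta\|^2\sim{\rm Beta}(k/2,k_1/2)$. Hence $\sqrt{T_2}\,\theta$ is a standard Gaussian vector in $F$.

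Take $\gamma=(1-3\delta)\beta_*T_2$. Then $\sqrt\gamma\,\theta+G$ has the law of $\mathsf A_{(1-3\delta)\beta_*}$. Since $\E T_2=(1+\delta)(k+\nu)$, we have $\gamma\le(1-\delta)m$ except with probability $e^{-ck}$. Apply (P2).
\end{proof}

\subsection{Replacing the measurements by additive noise}
For the converse, we must account for every use that an estimator could make of the full matrix $\Phi$. The following lemma does this.

\begin{lemma}\label{lem:core}
For $\delta\in(0,1)$ and $b>1$, there are $\epsilon_0,c,C>0$ with the following property. Let $(U,\theta)$ have any joint law with $\|U\|\le1$, and suppose that one of these conditions holds.
\begin{itemize}
\item[(i)] $\|\theta\|^2\le1-1/b$, and $\Pr(|\ip{v}{\theta}|>\epsilon_0)\le e^{-N/\epsilon_0}$ for every unit vector $v$.
\item[(ii)] $\theta=\rho\,\omega$ for a constant $\rho\in[0,1]$, where $\omega$ is uniform on the unit sphere of a random $k$-dimensional subspace $F$, and $N\le\epsilon_0k$.
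\end{itemize}
Then
\[
\mmse\big(U\,|\,\mathsf C_N(\theta)\big)\ge\mmse\big(U\,\big|\,\sqrt{(1+\delta)N}\,\theta+G\big)-Ce^{-cN}.
\]
\end{lemma}

We will exchange the rows one at a time. Fix $y$ with $y^2\le2$, and call a draw from $\cN(y\theta,I-\theta\theta^\top)$ a \emph{row}. For $\|\theta\|<1$, its density relative to $\cN(0,I)$ is
\begin{equation}\label{eq:L}
L_\theta(a)=\frac{\varphi_{1-\|\theta\|^2}(y-\ip a\theta)}{\varphi_1(y)},
\end{equation}
where $\varphi_t$ is the $\cN(0,t)$ density. Let $Q$ be a law supported on a centered ball of radius less than one. Write $L_Q=\E_QL_\theta$ and $\Sigma=\E_Q\theta\theta^\top$, and let $q=\ip\theta{\theta'}$ for independent $\theta,\theta'\sim Q$. We call $Q$ \emph{$(\epsilon,b')$-regular} if
\begin{itemize}
\item[(Q1)] $\E\big[\one_{\{|q|>\epsilon\}}/(1-|q|)\big]\le e^{-N}$;
\item[(Q2)] $L_Q(a)\ge\exp(-b'(1+a^\top\Sigma a))$ outside a set of standard Gaussian measure at most $e^{-N}$.
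\end{itemize}
The posteriors that arise during the exchange are regular with high probability.

\begin{lemma}\label{lem:reg}
There is $b'$, depending only on $b$, such that the following holds for every $\epsilon\in(0,1)$ and all $\epsilon_0$ small enough in terms of $\epsilon$ and $b$. Assume (i), or (ii) with $\rho<1$. Observe at most $N-1$ rows and one vector $\sqrt\Gamma\theta+G$ with $\Gamma\le2N$. Then the posterior of $\theta$ is $(\epsilon,b')$-regular with probability at least $1-9e^{-N/2}$.
\end{lemma}

For $\theta\sim Q$ and a vector-valued function $f$ with $\E_Qf=0$ and $\|f\|\le2$, define
\[
\Delta_{\rm row}=\E\big\|\E[f(\theta)\,|\,\text{one row}]\big\|^2,\qquad
\Delta_\gamma=\E\big\|\E[f(\theta)\,|\,\sqrt\gamma\,\theta+G]\big\|^2.
\]
These are the reductions in risk due to one more observation. To first order, a row acts like a Gaussian observation of strength $y^2$. A row is more sensitive to the higher moments of $Q$, and we compensate by occasionally using a much larger strength.

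\begin{lemma}\label{lem:step}
Given $\delta\in(0,1/9]$ and $b'>0$, there are $\epsilon,c,C>0$ and a random variable $\gamma\ge0$, with $\E\gamma\le1+8\delta$ and a finite exponential moment, such that
\[
\Delta_{\rm row}\le\E_\gamma\Delta_\gamma+Ce^{-cN}
\]
for all $N$, all $y^2\le1+\delta$, all $(\epsilon,b')$-regular $Q$ and all $f$ as above.
\end{lemma}

Lemmas~\ref{lem:reg} and~\ref{lem:step} are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
It suffices to prove the claim with $1+9\delta$ in place of $1+\delta$, for $\delta\le1/9$. Choose $b'$ from Lemma~\ref{lem:reg}, then $\epsilon$ and $\gamma$ from Lemma~\ref{lem:step}, and then $\epsilon_0$. In case (ii), assume for now that $\rho<1$.

The vector $(y_1,\dots,y_N)$ is independent of $(U,\theta)$, and we condition on it. Apply to the $N$ pairs an orthogonal transformation that maps this vector to $(y,\dots,y)$, where $y^2=\sum_jy_j^2/N$. By \eqref{eq:corr}, the data become $N$ rows with this common $y$, independent given $\theta$. We have $y^2\le1+\delta$ except with probability $e^{-cN}$.

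Draw independent copies $\gamma_1,\dots,\gamma_N$ of $\gamma$ and reveal them. By the Chernoff bound, their sum is at most $(1+9\delta)N\le2N$, except with probability $e^{-cN}$. Let $O_j$ consist of $N-j$ rows and the vectors $\sqrt{\gamma_l}\,\theta+G_l$, $l\le j$. These vectors are equivalent to one Gaussian observation of strength $\sum_{l\le j}\gamma_l$.

Let $O$ be the data shared by $O_j$ and $O_{j+1}$, let $Q$ be the posterior of $\theta$ given $O$, and let $f(\theta)=\E[U|\theta]-\E[U|O]$. Neither $Q$ nor $f$ depends on $\gamma_{j+1}$. The orthogonality principle and the two lemmas give
\[
\mmse(U|O_{j+1})-\mmse(U|O_j)=\E\big[\Delta_{\rm row}-\Delta_{\gamma_{j+1}}\big]\le Ce^{-cN},
\]
where we used $\Delta_{\rm row}\le4$ on the exceptional events. Summing over $j<N$ proves the claim.

It remains to treat $\rho=1$. We can realize $\mathsf C_N(\rho\omega)$ with $y_j=\rho\ip{a_j}\omega+\sqrt{1-\rho^2}\,g_j$, which converges as $\rho\uparrow1$. Approximating the optimal estimator for $\rho=1$ in $\cL_2$ by bounded continuous functions gives
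\[
\mmse(U|\mathsf C_N(\omega))\ge\limsup_{\rho\uparrow1}\ \mmse(U|\mathsf C_N(\rho\omega)).
\]
Our constants do not depend on $\rho$, and the risk of the Gaussian observation is smallest at $\rho=1$. The claim follows.
\end{proof}

In case (R), the normalization \eqref{eq:norm} is deterministic, so $\mathsf M$ is $\mathsf C_m(\theta)$ with $\theta=X/\sqrt{k+\nu}$. Hoeffding's inequality gives $\Pr(|\ip v\theta|>\epsilon_0)\le2e^{-\epsilon_0^2k/2}$. Thus (i) holds with $b=1+B$ when $m\le ck$, and
\begin{equation}\label{eq:signs}
\mathsf M\preceq\mathsf A_{(1+\delta)\beta_*}.
\end{equation}

For Gaussian inputs, reveal $\|X\|$. This can only lower the risk, and $\|X\|$ is independent of $(U,F,\omega)$. Then (ii) holds with $\rho^2=\|X\|^2/(\|X\|^2+\nu)$. Except with probability $e^{-ck}$, we have $\rho^2\le(1+\delta)k/(k+\nu)$. This proves the middle comparison in \eqref{eq:chain}.

\subsection{Removing the norm}
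Revealing $\|X\|$ has left us with $\mathsf S_\gamma$, whose coordinates are dependent. To return to $\mathsf A_\beta$, we simulate $\mathsf S_\gamma$ from many weak rows whose input is proportional to the unnormalized vector $X$. The number of rows has a law chosen to cancel the fluctuations of $\|X\|$.

We need a thinning identity. For an integer $j\ge0$ and $p\in[0,1]$,
\begin{equation}\label{eq:thin}
\big|\sqrt p\,\chi_{1+2j}+\sqrt{1-p}\,g\big|\stackrel{\rm law}{=}\chi_{1+2J'},\qquad J'\sim{\rm Binomial}(j,p).
\end{equation}
To prove it, average over $j\sim{\rm Poisson}(\lambda)$. By \eqref{eq:poi}, both sides then have the law of $|\sqrt{2\lambda p}+g|$. Multiply by $e^\lambda$ and compare the coefficients of $\lambda^j$.

\begin{lemma}\label{lem:norm}
For Gaussian inputs, $\delta\in(0,1)$, $0<\gamma\le4m$ and $m\le ck$, we have $\mathsf S_\gamma\preceq\mathsf A_{(1+\delta)^2\gamma/k}$.
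\end{lemma}
\begin{proof}
Take $\epsilon_0\le1/2$ from Lemma~\ref{lem:core} with $b=2$. Let $E=\{\|X\|^2\le2k\}$, and set
\[
N_0=\frac{8m}{\epsilon_0^2},\qquad N=\lfloor(1+\delta)N_0\rfloor,\qquad \kappa=\frac{\gamma}{kN_0},\qquad \theta=\sqrt\kappa\,X\one_E.
\]
Then $\|\theta\|\le\epsilon_0$, so (i) holds. Since $\Pr(E^c)\le e^{-ck}$, Lemma~\ref{lem:core} shows that the channel with output $\mathsf C_N(\theta)$ is $\preceq\mathsf A_{(1+\delta)^2\gamma/k}$. By (P2), it remains to simulate $\mathsf S_\gamma$ from $\mathsf C_N(\theta)$.

Let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function of the first kind of order $k/2-1$. Since $z_1>k/2-1$ and $m\le ck$, the numbers $kN_0/z_l^2$ lie in $[0,1]$. Let $J$ be a sum of independent Bernoulli variables with these means. By the product formula \eqref{eq:bessel},
\begin{equation}\label{eq:J}
\E(1+t)^J=\sum_{r\ge0}\frac{(kN_0t/4)^r}{r!\,(k/2)_r},
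\end{equation}
where $(\cdot)_r$ is the rising factorial. In particular $\E J=N_0/2$, and $1+2J\le N$ except with probability $Ce^{-cm}$.

We output $\hat X_{1+2J}$. By \eqref{eq:proxy}, with unlimited rows this is $\xi\omega$ plus a standard Gaussian vector in $\omega^\perp$. Here $\xi=\sqrt p\,\chi_{1+2J}+\sqrt{1-p}\,g$ and $p=\|\theta\|^2$, so $\xi$ is independent of $\omega$. The output of $\mathsf S_\gamma$ has the same form, with $\xi=\sqrt\gamma+g$. As $\omega$ is symmetric, only the law of $|\xi|$ matters. By \eqref{eq:poi} and \eqref{eq:thin}, it is enough to show that $J'\sim{\rm Binomial}(J,p)$ is within $Ce^{-ck}$ of ${\rm Poisson}(\gamma/2)$ in total variation.

Since $\E\|X\|^{2r}=2^r(k/2)_r$, equation \eqref{eq:J} gives
\[
\E\big(1+\kappa\|X\|^2(z-1)\big)^J=e^{\gamma(z-1)/2},
\]
which is the Poisson generating function. The generating function of $J'$ differs from the left side only through the event $E^c$. The absolute values of the coefficients of the difference sum to at most
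\[
2\,\E\big[\one_{E^c}(1+2\kappa\|X\|^2)^J\big]\le2\,\E\big[\one_{E^c}\,e^{\gamma\|X\|^2/k}\big]\le Ce^{-ck}.
\]
The first step uses $\E(1+t)^J\le e^{t\E J}$ for $t\ge0$. The second is the chi-square Chernoff bound, with $\gamma/k\le1/20$.
\end{proof}

Since $\beta_*k\le m$, this completes the proof of \eqref{eq:chain}. Applying (P3) and adjusting $\delta$ proves Theorem~\ref{thm:sub}.

\subsection{From amplitudes to the support}
When the input is a support, $\mathsf A_\beta$ acts independently on the bits $\one_{\{u\in\cS\}}$. The last step is an instance of the universality of weak channels; compare \cite{KXZ}.

\begin{lemma}\label{lem:bit}
For both amplitude laws and all $\beta$ small enough in terms of $\delta$,
\[
\mathsf I_{(1-\delta)\beta^2/2}\ \preceq_0\ \mathsf A_\beta\ \preceq_0\ \mathsf I_{(1+\delta)\beta^2/2}.
\]
\end{lemma}
\begin{proof}
By (P3), it suffices to treat a single bit $\xi$ with $\Pr(\xi=1)=p$. In each channel the output is $\cN(0,1)$ when $\xi=0$. Let $L$ be the likelihood ratio, evaluated at $z\sim\cN(0,1)$. By Bayes' rule, the output reduces the risk by
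\[
\big\|\E[U|\xi=1]-\E[U|\xi=0]\big\|^2\,p^2(1-p)^2\ \E\frac{(L-1)^2}{1+p(L-1)}.
\]
For every $p$, the last expectation lies between $\E[(L-1)^2/\max(1,L)]$ and $\E[(L-1)^2/\min(1,L)]$.

For $\mathsf A_\beta$, we have $L=(1+\beta)^{-1/2}e^{\beta z^2/(2+2\beta)}$ or $L=e^{-\beta/2}\cosh(\sqrt\beta z)$. In both cases $|\log L|\le\beta(1+z^2)/2$, and $(L-1)/\beta\to(z^2-1)/2$ as $\beta\to0$. By dominated convergence, both bounds are $(1+o(1))\beta^2/2$. For $\mathsf I_s$, we have $L=e^{\sqrt sz-s/2}$, and both bounds are $(1+o(1))s$ as $s\to0$.
\end{proof}

Since $\beta_*\le m/k\le c$, Lemma~\ref{lem:bit} applies. Combine it with \eqref{eq:chain} in case (G), and with Lemma~\ref{lem:sim} and \eqref{eq:signs} in case (R). Applying (P3) and adjusting $\delta$ proves Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}
For the two amplitude models considered here and $\log n\ll m\ll k$, statistical questions about supports reduce to the Gaussian location model \eqref{eq:informal}. The comparison is between risks, and we do not claim that the models are close in Le Cam distance. Lemma~\ref{lem:sim}, however, is an explicit conversion with $O(md)$ arithmetic operations per sample. Any algorithm for the additive model can therefore be run on the measurements.

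Three questions remain open. Our treatment of the norm uses either rotation invariance or constant magnitudes, so general subgaussian amplitudes need another argument. The bounds give no information when $m$ is bounded and $n$ is large. Finally, we do not know whether Theorem~\ref{thm:sub} holds up to constant factors in $\beta$ for every fixed ratio $m/k<1$.

\begin{appendices}
\section{Standard facts}\label{app:facts}
Let $h_r$ be the orthonormal Hermite polynomials for $\cN(0,1)$, and put $H_r(\theta;a)=\|\theta\|^rh_r(\ip a\theta/\|\theta\|)$, extended by continuity to $\theta=0$. Write $\E_0$ for expectation when the observed vectors are standard Gaussian. Then \cite{Janson}
\begin{equation}\label{eq:herm}
\E_0[H_r(\theta;a)H_{r'}(\theta';a)]=\one_{\{r=r'\}}\ip\theta{\theta'}^r,\qquad
\E H_r(\theta;\sqrt\gamma\,\theta'+G)=\frac{\gamma^{r/2}\ip\theta{\theta'}^r}{\sqrt{r!}}.
\end{equation}
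Mehler's formula and the bound $|h_r(y)|\le e^{y^2/4}$ \cite[Chapter 18]{DLMF} give, for $y^2\le2$ and $\|\theta\|<1$,
\begin{equation}\label{eq:mehler}
L_\theta(a)=\sum_{r\ge0}h_r(y)H_r(\theta;a),\qquad |h_r(y)|\le2.
\end{equation}
Gaussian hypercontractivity \cite{Janson} states that, for a polynomial $P$ of degree $r$ and $p\ge2$,
\begin{equation}\label{eq:hyper}
\|P(G)\|_{\cL_p}^2\le(p-1)^r\|P(G)\|_{\cL_2}^2.
\end{equation}
The triangle inequality in $\cL_{p/2}$ extends this to vector-valued $P$.

For $k>2$, the positive zeros $z_l$ of the Bessel function of order $k/2-1$ exceed $k/2-1$, and \cite[Section 10.21]{DLMF}
\begin{equation}\label{eq:bessel}
\sum_{r\ge0}\frac{w^r}{r!\,(k/2)_r}=\prod_{l\ge1}\Big(1+\frac{4w}{z_l^2}\Big).
\end{equation}
For $j\le l$, the least singular value of an $l\times j$ standard Gaussian matrix is at least $\sqrt l-\sqrt j-t$, except with probability $e^{-t^2/2}$ \cite{DS}.

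Finally, let $\theta\sim\pi$, let the data have likelihood ratio $\Lambda_\theta$ relative to standard Gaussian noise, and let $Q$ be the posterior. For every function $h(\theta,\theta')\ge0$, Bayes' rule and Jensen's inequality give
\begin{equation}\label{eq:post}
\E\big[(\E_{Q\otimes Q}h)^{1/2}\big]
=\E_0\big[(\E_{\pi\otimes\pi}[h\Lambda_\theta\Lambda_{\theta'}])^{1/2}\big]
\le\big(\E_{\pi\otimes\pi}\big[h\,\E_0\Lambda_\theta\Lambda_{\theta'}\big]\big)^{1/2}.
\end{equation}

\section{Proofs of Lemmas~\ref{lem:reg} and~\ref{lem:step}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\emph{Condition (Q1).} We first check that, under the prior $\pi$ and for small $\epsilon_0$,
\begin{equation}\label{eq:prior}
\E_{\pi\otimes\pi}\big[\one_{\{|q|>\epsilon\}}(1-|q|)^{-N-1}\big]\le e^{-7N}.
\end{equation}
In case (i), the left side is at most $b^{N+1}e^{-N/\epsilon_0}$ once $\epsilon_0\le\epsilon$. In case (ii), $|q|$ is stochastically dominated by the absolute value of one coordinate of a uniform unit vector in $\mathbb{R}^k$. That coordinate has density at most $\sqrt k(1-t^2)^{(k-3)/2}$. As $1-|t|\ge(1-t^2)/2$, the left side is at most $2^{N+2}\sqrt k(1-\epsilon^2)^{(k-3)/2-N-1}$. Since $k\ge N/\epsilon_0$, this gives \eqref{eq:prior} in case (ii) as well.

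By \eqref{eq:herm} and \eqref{eq:mehler}, $\E_0L_\theta L_{\theta'}\le4/(1-|q|)$. The Gaussian observation contributes the factor $e^{\Gamma q}\le e^{2N}$. Hence $\E_0\Lambda_\theta\Lambda_{\theta'}\le e^{4N}(1-|q|)^{-N}$. With $h=\one_{\{|q|>\epsilon\}}/(1-|q|)$, the right side of \eqref{eq:post} is at most $e^{-3N/2}$. By Markov's inequality, (Q1) fails with probability at most $e^{-N}$.

\emph{Condition (Q2) in case (i).} By \eqref{eq:L}, $\log L_\theta(a)\ge-b(y^2+\ip a\theta^2)$. Jensen's inequality gives $\log L_Q(a)\ge-b(2+a^\top\Sigma a)$ for every $a$.

\emph{Condition (Q2) in case (ii).} Here the unobserved part of $\theta$ plays the role of noise. All constants in this part are absolute. Project the observed vectors onto $F$. Let $F'$ be the span of these projections, $F''$ its orthogonal complement in $F$, and $\mu$ the projection of $\theta$ onto $F'$. Since $\|\theta\|$ is constant, the likelihood depends on $\theta\in F$ only through $\mu$. So $Q$ is a mixture, over $(F,\mu)$, of the laws of
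\[
\mu+\rho'\omega',\qquad \rho'^2=\rho^2-\|\mu\|^2,
\]
where $\omega'$ is uniform on the unit sphere of $F''$, and $k'=\dim F''\ge k-N\ge k/2$.

Given $(F,\omega)$, the projected observations are $t_j\omega+G_j$, where the $G_j$ are independent standard Gaussian vectors in $F\cap\omega^\perp$. The $t_j$ are independent Gaussians with variances at most one and $\sum_j(\E t_j)^2\le4N$. Except with probability $2e^{-N/2}$, we have $\|t\|\le4\sqrt N$, and the matrix with columns $G_j$ has least singular value at least $\sqrt{k-1}-2\sqrt N$. On this event,
\[
\|\mu\|^2\le\frac{16N}{(\sqrt{k-1}-2\sqrt N)^2}\le\frac12 .
\]
By Markov's inequality, except with probability $8e^{-N/2}$ over the data, the components with $\|\mu\|^2>1/2$ have total weight at most $1/4$. Fix such data.

For every $a$, the components with $\ip a\mu^2>4a^\top\Sigma a$ have weight at most $1/4$, since $\E_Q\mu\mu^\top\le\Sigma$ in the positive semidefinite order. Let $a''$ be the projection of $a$ onto $F''$. By chi-square concentration and Markov's inequality, the components with $\|a''\|^2\notin[k'/2,2k']$ have weight at most $1/4$, outside a set of $a$ of Gaussian measure $Ce^{-ck}$. So components of total weight at least $1/4$ avoid all three exceptions.

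For such a component, the average of $\varphi_1(y)L_\theta(a)$ is the density of $\rho'\xi+\sqrt{1-\rho^2}\,g$ at the point $y-\ip a\mu$, where $\xi=\ip a{\omega'}$. The density of $\xi$ is proportional to $(1-u^2/\|a''\|^2)_+^{(k'-3)/2}$. Thus both $\xi$ and $g$ have second moment at most $2$, and density at least $ce^{-2u^2}$ for $|u|\le\sqrt{k'}/2$.

The squares of the two coefficients sum to $1-\|\mu\|^2\ge1/2$, so one coefficient lies in $[1/2,1]$. The other summand lies in $[-2,2]$ with probability at least $1/2$. The density in question is therefore at least
\[
ce^{-8T^2},\qquad\text{where } T=4+2\sqrt{a^\top\Sigma a}\ \ge\ |y-\ip a\mu|+2,
\]
provided that $T^2\le k/32$. As $\operatorname{tr}\Sigma\le1$, this proviso fails on a set of Gaussian measure at most $Ce^{-ck}$. The two exceptional sets have total measure at most $e^{-N}$ when $\epsilon_0$ is small. This proves (Q2) with an absolute constant $b'$.
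\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Choice of constants.} Put $b_1=e^{3b'}$ and $\gamma_0=(1+\delta)^5\le1+7\delta$. Choose $K$ so large that
\begin{equation}\label{eq:K}
\sum_{r\ge2}Kr\,K^{-3r/4}\le\frac{\delta}{2},\qquad \Big(\frac{K^{1/4}}{54}\Big)^2\ge\frac{16b_1}{\delta}.
\end{equation}
Let $\gamma=Kr$ with probability $K^{-3r/4}$, for $r\ge2$, and let $\gamma=\gamma_0$ otherwise. Then $\E\gamma\le1+8\delta$, $\E e^{\gamma/K}<\infty$, and $\Pr(\gamma=\gamma_0)\ge1/(1+\delta)$. Choose
\[
\epsilon\le\min\Big\{e^{-2},\ \frac1K,\ \frac1{32b'},\ \frac\delta4,\ \Big(\frac{\delta}{25b_1}\Big)^2\Big\},
\]
and let $R=\lfloor N/K\rfloor\le N/2$. By enlarging $C$, we may assume that $R\ge2$ and $e^{-N}\le\epsilon^2$.

Below, $\cL_p$ norms are taken under the standard Gaussian law. By (Q1), \eqref{eq:herm} and \eqref{eq:mehler},
\begin{equation}\label{eq:small}
\|\Sigma\|_{\rm op}\le(\E q^2)^{1/2}\le2\epsilon,\qquad
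\|L_Q-1\|_{\cL_2}^2\le4\,\E\frac{|q|}{1-|q|}\le12\epsilon.
\end{equation}
Define
\[
P_r(a)=\E_Q[f(\theta)H_r(\theta;a)],\qquad
D_r^2=\|P_r\|_{\cL_2}^2=\E\big[\ip{f(\theta)}{f(\theta')}q^r\big]\le4\,\E|q|^r.
\]
We bound both sides of the lemma in terms of the $D_r$.

\emph{Upper bound for a row.} By Bayes' rule and \eqref{eq:mehler},
\[
\Delta_{\rm row}=\E_0\Big[\frac1{L_Q}\Big\|\sum_{r\ge1}h_r(y)P_r\Big\|^2\Big],
\]
and the integrand is at most $4L_Q$. Let $\Omega$ be the set on which the inequality in (Q2) holds and $L_Q\ge e^{-R}$. By the Cauchy--Schwarz inequality, the complement of $\Omega$ contributes at most $4e^{-R}+4\|L_Q\|_{\cL_2}e^{-N/2}\le12e^{-R}$.

Put $w=\one_\Omega/L_Q$ and $\|P\|_w^2=\E_0[w\|P\|^2]$. We have $\E e^{tg^2}\le e^{2t}$ for $0\le t\le1/4$. Together with (Q2), \eqref{eq:small} and $\operatorname{tr}\Sigma\le1$, this gives $\|w\|_{\cL_4}\le b_1$.

For $r=1$, use $w\le1+w|1-L_Q|$, H\"older's inequality and \eqref{eq:hyper}:
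\[
\|P_1\|_w^2\le D_1^2+\|P_1\|_{\cL_8}^2\|w\|_{\cL_4}\|1-L_Q\|_{\cL_2}
\le(1+7b_1\sqrt{12\epsilon})D_1^2\le(1+\delta)D_1^2.
\]
For the middle terms, $\|P_r\|_w^2\le\|w\|_{\cL_2}\|P_r\|_{\cL_4}^2\le b_13^rD_r^2$. The triangle and Cauchy--Schwarz inequalities then give
\[
\Big\|\sum_{r=2}^Rh_r(y)P_r\Big\|_w^2\le4b_1\sum_{r=2}^R6^rD_r^2.
\]
For the remaining terms, use $w\le e^R$, orthogonality and (Q1):
\[
\Big\|\sum_{r>R}h_r(y)P_r\Big\|_w^2\le16e^R\,\E\frac{|q|^{R+1}}{1-|q|}
\le16e^R(\epsilon^R+e^{-N})\le32e^{-R}.
\]
Since $y^2\le1+\delta$ and $(x_1+x_2+x_3)^2\le(1+\delta)x_1^2+(4/\delta)(x_2^2+x_3^2)$, we conclude that
\begin{equation}\label{eq:up}
\Delta_{\rm row}\le(1+\delta)^3D_1^2+\frac{16b_1}{\delta}\sum_{r=2}^R6^rD_r^2+Ce^{-R}.
\end{equation}

\emph{Lower bound for a Gaussian observation.} Fix $t>0$ and let $Z=\sqrt t\,\theta+G$. For every $r$ with $D_r>0$, the Cauchy--Schwarz inequality and \eqref{eq:herm} give
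\[
\Delta_t\ge\frac{(\E\ip{f(\theta)}{P_r(Z)})^2}{\E\|P_r(Z)\|^2}
=\frac{t^rD_r^4}{r!\,\E\|P_r(Z)\|^2}.
\]
The map $P_1$ is linear and $\E ZZ^\top=I+t\Sigma$, so $\E\|P_1(Z)\|^2\le(1+2\epsilon t)D_1^2$. Hence $\Delta_{\gamma_0}\ge(1+\delta)^4D_1^2$.

Now let $t=Kr$ with $2\le r\le R$. The density of $Z$ relative to $\cN(0,I)$ has second moment
\[
\E e^{tq}\le e^{K\epsilon r}+e^{Kr-N}\le9^r.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:hyper}, $\E\|P_r(Z)\|^2\le9^rD_r^2$. As $r!\le r^r$, we get $\Delta_{Kr}\ge(K/9)^rD_r^2$. Averaging over $\gamma$ gives
\[
\E_\gamma\Delta_\gamma\ge(1+\delta)^3D_1^2+\sum_{r=2}^R\Big(\frac{K^{1/4}}9\Big)^rD_r^2.
\]
By \eqref{eq:K}, each coefficient here is at least the corresponding one in \eqref{eq:up}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:nec} and Corollary~\ref{cor:two}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By \eqref{eq:pe}, we may work with error probabilities.

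\emph{Disjoint candidates.} Let $s_-<t<s$ and $n=1$. Let $\cS$ be uniform over $\ell=\lceil e^{kt/2}\rceil$ disjoint sets of size $k$. In white noise these are orthogonal signals of energy $ks$. Since $\sqrt{ks}-\sqrt{2\log\ell}\to\infty$, the error probability tends to zero.

For the measurements, bound the entropy of $Y$ by that of $\cN(0,(k/m)I)$. Given $(\Phi,\cS)$, the vector $Y$ is Gaussian with covariance $\Phi_\cS\Phi_\cS^\top$, where $\Phi_\cS$ contains the columns in $\cS$. The Bartlett decomposition gives
\[
I(\cS;Y|\Phi)\le-\frac12\sum_{j=0}^{m-1}\E\log\frac{\chi^2_{k-j}}k
=-\frac k2\int_0^\alpha\log(1-u)\,du+o(k)=\frac{ks_-}2+o(k).
\]
By Fano's inequality, $P_e\ge1-s_-/t-o(1)$.

\emph{One unknown coordinate.} Let $s<t<s_+$. Let the common support be $\cS_0\cup\{u\}$, where $\cS_0$ is a known set of size $k-1$ and $u$ is uniform over $\ell=\lceil e^{nt/2}\rceil$ other coordinates. In white noise the mutual information is at most $ns/2$. So $P_e\ge1-s/t-o(1)$ whenever $n\to\infty$.

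For the measurements, let $\Phi_{iv}$ be column $v$ of $\Phi_i$. For each candidate $v$, set
\[
M_i=\sum_{j\in\cS_0}\Phi_{ij}\Phi_{ij}^\top,\qquad
b_{iv}=\Phi_{iv}^\top M_i^{-1}\Phi_{iv},\qquad
T_{iv}=\frac{\Phi_{iv}^\top M_i^{-1}Y_i}{\sqrt{b_{iv}}}.
\]
Given the matrices and $u$, the variable $T_{iv}$ is centered Gaussian with variance $1+(\Phi_{iv}^\top M_i^{-1}\Phi_{iu})^2/b_{iv}$. Now $b_{iv}$ is distributed as a ratio $\chi_m^2/\chi_{k-m}^2$ of independent variables, so it tends in probability to $\beta=\alpha/(1-\alpha)$. Applying the same fact to $(\Phi_{iu}\pm\Phi_{iv})/\sqrt2$ shows that $\Phi_{iv}^\top M_i^{-1}\Phi_{iu}\to0$ for $v\ne u$. Thus $T_{iu}$ converges in law to $\cN(0,1+\beta)$, and every other $T_{iv}$ converges to $\cN(0,1)$.

Since $s_+=\beta-\log(1+\beta)$, we can choose $\beta'\in(0,\beta)$ with $\beta'-\log(1+\beta')>t$. Accept a candidate $v$ if $\sum_iT_{iv}^2\ge n(1+\beta')$. For fixed $n$, the limit superior of the error probability as $k\to\infty$ is at most
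\[
\Pr\big((1+\beta)\chi_n^2<n(1+\beta')\big)+\ell\,e^{-n(\beta'-\log(1+\beta'))/2}.
\]
This tends to zero with $n$. Letting $n$ grow slowly enough with $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Here $m=o(k)$ and $ne^{-cm}\to0$, so Theorem~\ref{thm:main} applies for every fixed $\delta$. Subtract $\sqrt s/2$ from every entry in the white noise model. What remains is $\mu\zeta v^\top$ plus an $n\times d$ standard Gaussian matrix, where $\zeta$ is a vector of independent signs and $\mu^2=s/4$. For $s=(1\pm\delta)s_*$,
\[
\mu^4nd\to(1\pm\delta)^2\lambda\alpha^4/32.
\]

Suppose that this limit exceeds $1$. For a rank-one matrix in Gaussian noise with $n/d$ tending to a positive constant, this is the condition under which the top right singular vector $\hat v$ satisfies $\ip{\hat v}v^2/d\to c'>0$ \cite{BGN}. Then
\[
1-\cR_{\rm wn}(s)=\E\big\|\E[U|Z_1,\dots,Z_n]\big\|^2\ge(\E\,\hat v^\top U\hat v)^2\to c'^2.
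\]

Suppose that the limit is less than $1$. Put $h=\ip v{v'}^2/d^2\le1$, so that $1-\cR_{\rm wn}(s)=\E\,\E_{Q\otimes Q}h$. We have $\E_0\Lambda_{\zeta,v}\Lambda_{\zeta',v'}=\exp(\mu^2\ip\zeta{\zeta'}\ip v{v'})$. Averaging over $\zeta,\zeta'$ in \eqref{eq:post} gives
\[
(1-\cR_{\rm wn}(s))^2\le\E\Big[\frac{\ip v{v'}^2}{d^2}\exp\Big(\frac{\mu^4n\ip v{v'}^2}2\Big)\Big].
\]
If $v'$ were uniform on the whole cube, then $\ip v{v'}/\sqrt d$ would be $1$-subgaussian and the right side would be $O(1/d)$. Conditioning $v'$ to have zero sum costs a factor $O(\sqrt d)$. Hence $\cR_{\rm wn}(s)\to1$.

In each case, taking $\delta$ small and applying Theorem~\ref{thm:main} proves the claim.
\end{proof}
\end{appendices}

\end{document}
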